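# UNIVERSAL OPERATORS FOR THE OPTIMAL ESTIMATION OF LINEAR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: In Hilbert space, a single Tikhonov reconstruction gives an optimal estimate of every linear functional, each at its own level of data error. We determine all pairs of real, reflexive, smooth and strictly convex norms which admit a nontrivial linear reconstruction with this property. We do so when the data space has finite dimension at least three, and, in infinite dimensions, when the information operator is compact and one-to-one with dense range.

These pairs have a singular value decomposition. They are given by an explicit formula containing a nearly arbitrary function with values in $[0,1]$. Constant functions give the weighted $\ell^q$ sums.

## Section 1. Introduction

Let $(X,|\cdot|)$ and $(Y,\|\cdot\|)$ be real Banach spaces, and let $I$ be a bounded linear operator from $X$ to $Y$. We use the same symbols for the dual norms. An unknown element $x$ lies in the unit ball of $X$, and we are given data $y$ with $\|Ix-y\|\le\epsilon$. The task is to estimate $Nx$, where $N\in X^*$.

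The worst error of a linear estimator $L\in Y^*$ is

$$(1.1)\qquad E(L)=|N-LI|+\epsilon\|L\|.$$

We say that $L$ is *optimal for $N$ at level $\epsilon$* if it minimizes (1.1). The name is justified by a theorem of Micchelli [9], according to which nonlinear algorithms do no better.

In general (1.1) must be minimized afresh for each $N$. However, when $X$ and $Y$ are Hilbert spaces and $I$ is onto, Example 2.3 of [9] shows that the optimal estimators, as $\epsilon$ varies, are the functionals $NR_\lambda$, where

$$(1.2)\qquad R_\lambda=I^*(II^*+\lambda)^{-1},\qquad 0\le\lambda\le\infty .$$

These operators do not depend on $N$. One may reconstruct $x$ first and choose the functional afterwards, and only the value of $\lambda$ has to be matched to $N$ and $\epsilon$.

We ask which other norms behave in this way. Call a bounded linear operator $R:Y\to X$ *universal* if, for every $N\in X^*$, the estimator $NR$ is optimal for $N$ at some level $\epsilon\ge0$. Call $R$ *trivial* if it discards the data or fits them exactly, that is, if $R=0$ or $IR=1$.

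For smooth, strictly convex norms, with $X$ reflexive and $I$ onto a space of finite dimension at least three, we answer the question completely. One nontrivial universal operator forces a singular value decomposition of $I$, and it belongs to a family like (1.2) which solves every estimation problem. The norms need not be Hilbertian, nor of type $\ell^q$. They form an infinite dimensional family in which the number $1/q$ is replaced by a function.

We extend the classification to compact information. We also show, for invertible $I$ with at least three distinct singular values, that the $\ell^q$ sums are exactly the members of the family for which Tikhonov regularization is linear as well.

The Hilbert space theory was carried further by Melkman and Micchelli [8] and by Foucart and Liao [5]. Explicit optimal methods in weighted $L^q$ norms are due to Osipenko [10], and minimizers of expressions like (1.1) in Banach lattices are studied in [3]. Those papers start from given norms. We know of no earlier work on the converse question.

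## Section 2. Universal Operators

Unless otherwise stated, we assume the following.

(2.1) $X$ is reflexive, $Y\ne0$ is finite dimensional, both norms are smooth and strictly convex, and $I$ maps $X$ onto $Y$.

For a nonzero vector $x$ in either space, $j(x)$ denotes the Gateaux derivative of the norm at $x$. A unit vector $x$ *norms* a functional $\varphi\neq0$ if $\varphi$ is a positive multiple of $j(x)$. There is exactly one such $x$, and it is the derivative of the dual norm at $\varphi$. The maps $x\mapsto j(x)$ and $\varphi\mapsto x$ are continuous from the norm topology to the weak topology.

### Existence of a universal operator

We first describe the norms which occur. Fix *nodes* $a_1<\dots<a_m$, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^m$. For $p\in\Delta$ write

$$(2.2)\qquad M_p(z)=\sum_{i=1}^m\frac{p_i}{a_i-z}=\frac{\prod_{k=1}^{m-1}(\tau_k-z)}{\prod_{i=1}^m(a_i-z)},\qquad a_k\le\tau_k\le a_{k+1}.$$

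The $\tau_k$ are Jacobi's elliptic coordinates. They give a homeomorphism of $\Delta$ onto the box $\prod[a_k,a_{k+1}]$, and a diffeomorphism between the interiors. Its inverse is

$$p_i=\prod_k(\tau_k-a_i)\Big/\prod_{l\ne i}(a_l-a_i).$$

At the $i$-th vertex $\delta_i$ of $\Delta$ we have $\tau_k=a_k$ for $k<i$ and $\tau_k=a_{k+1}$ for $k\ge i$.

For a measurable $w:[a_1,a_m]\to[0,1]$ define, with $e^{-\infty}=0$,

$$(2.3)\qquad r_i^w(p)=\exp\Big(-\sum_{k<i}\int_{a_k}^{\tau_k}\frac{w(s)\,ds}{a_i-s}-\sum_{k\ge i}\int_{\tau_k}^{a_{k+1}}\frac{w(s)\,ds}{s-a_i}\Big).$$

Then $r_i^1(p)=p_i$, and hence $r_i^w(p)\,r_i^{1-w}(p)=p_i$.

We call $w$ *admissible* if neither $w$ nor $1-w$ vanishes almost everywhere on an interval, and if

$$(2.4)\qquad \int_{a_k}^{a_{k+1}}\frac{v(s)\,ds}{s-a_k}=\int_{a_k}^{a_{k+1}}\frac{v(s)\,ds}{a_{k+1}-s}=\infty\qquad\text{for } v=w,\ 1-w\text{ and all }k.$$

Every $w$ which is bounded away from $0$ and $1$ is admissible.

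A norm on $\mathbb R^m$ is *absolute* if it depends only on the moduli of the coordinates. Lemma 2.1 below shows that for admissible $w$ the points $r^w(p)$, $p\in\Delta$, form the nonnegative part of the unit sphere of an absolute norm $F_w$. When $w\equiv1/q$ this is the $\ell^q$ norm.

If $a_1>0$, the function $\tilde w$ given by $\tilde w(-1/s)=w(s)$ is admissible for the nodes $-1/a_i$. We then put

$$(2.5)\qquad G_w(r)=F_{\tilde w}(\gamma_1r_1,\dots,\gamma_mr_m),\qquad \gamma_i=\exp\Big(-\int_{a_1}^{a_i}\frac{w(s)}{s}\,ds\Big).$$

For $m=1$ both $F_w$ and $G_w$ are the absolute value.

**Theorem 2.1.** *Assume (2.1) and $\dim Y\ge3$. The following are equivalent.*

*i) There is a nontrivial universal operator.*

*ii) There is a continuous family $R_\lambda$, $0\le\lambda\le\infty$, of universal operators such that, for every $N$ and every $\epsilon\ge0$, some $NR_\lambda$ is optimal for $N$ at level $\epsilon$.*

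*iii) There are a decomposition $X=\ker I\oplus X_1\oplus\dots\oplus X_m$ with all $X_i\neq0$, nodes $0<a_1<\dots<a_m$, an admissible $w$ and a constant $\kappa>0$ such that, for $x=x_1+\dots+x_m$ with $x_i\in X_i$,*

$$(2.6)\qquad |x|=F_w(|x_1|,\dots,|x_m|),\qquad \|Ix\|=\kappa\,G_w(|x_1|,\dots,|x_m|),$$

*and, for $x_0\in\ker I$, the norm $|x_0+x|$ depends only on $x_0$ and $|x|$.*

*When iii) holds, the nontrivial universal operators are precisely those given by*

$$(2.7)\qquad R_\lambda I(x_0+x_1+\dots+x_m)=\sum_{i=1}^m\frac{x_i}{1+\lambda a_i},\qquad 0<\lambda<\infty .$$

By (2.6), $\|Ix\|=\kappa\gamma_i|x|$ on $X_i$. The strictly decreasing numbers $\kappa\gamma_i$ therefore play the part of singular values. The theorem will follow from four lemmas.

### A Hölder inequality

**Lemma 2.1.** *Let $w$ be admissible. Then*

$$(2.8)\qquad \sum_i r_i^w(p)\,r_i^{1-w}(p')\le1,\qquad p,p'\in\Delta,$$

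*with equality exactly when $p=p'$. The norm $F_w$ exists and is smooth and strictly convex. Its dual is $F_{1-w}$, and $\nabla F_w(r^w(p))=r^{1-w}(p)$.*

We use the following classical representation, cf. [1, Chapter 3], together with the exponential form of such functions studied by Aronszajn and Donoghue [2].

**Theorem A.** *Let $H$ be analytic with positive imaginary part in the upper half plane, and let $-\mathrm i\eta H(\mathrm i\eta)\to1$ as $\eta\to\infty$. Then $H(z)=\int (s-z)^{-1}d\mu(s)$ for a probability measure $\mu$ on $\mathbb R$, and $\mu\{a\}=\lim_{\eta\downarrow0}\eta\,|H(a+\mathrm i\eta)|$ for real $a$.*

Proof of Lemma 2.1. For a measurable $\zeta:[a_1,a_m]\to[0,1]$ let

$$H(z)=\frac1{a_m-z}\exp\int_{a_1}^{a_m}\frac{\zeta(s)\,ds}{s-z}.$$

Extend $\zeta$ by $0$ on the left and by $1$ on the right. The argument of $H$ is then $\pi$ times the Poisson integral of $\zeta$. Thus Theorem A applies, and $H$ determines $\zeta$ almost everywhere. Moreover,

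$$(a_i-z)H(z)=\exp\Big(\int_{a_1}^{a_i}\frac{\zeta\,ds}{s-z}-\int_{a_i}^{a_m}\frac{(1-\zeta)\,ds}{s-z}\Big).$$

Taking moduli at $z=a_i+\mathrm i\eta$ and using monotone convergence, we get

$$\mu\{a_i\}=\exp\Big(-\int_{a_1}^{a_i}\frac{\zeta\,ds}{a_i-s}-\int_{a_i}^{a_m}\frac{(1-\zeta)\,ds}{s-a_i}\Big).$$

Let $\zeta_p$ be the indicator of $\bigcup(a_k,\tau_k)$. The corresponding $H$ is $M_p$. Now choose

$$\zeta=w\zeta_p+(1-w)\zeta_{p'}.$$

Then $\mu\{a_i\}=r_i^w(p)r_i^{1-w}(p')$, which proves (2.8).

If equality holds, $\mu$ is carried by the nodes, so $\zeta=\zeta_{p''}$ almost everywhere for some $p''\in\Delta$. Were $p\ne p'$, there would be an interval on which $\zeta_p,\zeta_{p'},\zeta_{p''}$ are constant and $\zeta_p\neq\zeta_{p'}$. On that interval $w$ or $1-w$ would vanish almost everywhere, which is excluded.

The map $r^w$ is continuous on $\Delta$. By (2.4), $r_i^w(p)=0$ exactly when $p_i=0$. Hence $p\mapsto r^w(p)/\sum_i r_i^w(p)$ carries each face of $\Delta$ into itself, and so is onto. Thus every ray of the nonnegative orthant contains a point $r^w(p)$. Likewise it contains a point $r^{1-w}(p')$.

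Define

$$F_w(r)=\max_{p'\in\Delta}\sum_i|r_i|\,r_i^{1-w}(p').$$

By (2.8), this absolute norm equals one at each $r^w(p)$, and its dual equals one at each $r^{1-w}(p')$. These points therefore exhaust the nonnegative parts of the two unit spheres.

If $\varphi$ is a supporting functional of norm one at $r^w(p)$, so is $(|\varphi_i|)$. The case of equality gives $|\varphi_i|=r_i^{1-w}(p)$. Since $r^w(p)$ and $r^{1-w}(p)$ have the same support, $\varphi=r^{1-w}(p)$. So $F_w$ is smooth, with the stated gradient. By symmetry its dual is smooth, so $F_w$ is strictly convex. ∎

**Remark 2.1.** The vector $r^w(p)$ is the only nonnegative unit vector with $r_i\,\partial_iF_w(r)=p_i$ for all $i$. Hence the map $r^w$ depends only on the norm $F_w$. By (2.3), the norm and the nodes then determine $w$. Formula (2.3) also shows that restricting $F_w$ to consecutive coordinates amounts to restricting $w$ to the interval spanned by their nodes.

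**Lemma 2.2.** *Let $a_1>0$ and let $w$ be admissible. Then*

$$G_w(r^w(p))=\gamma(p):=\exp\Big(-\sum_k\int_{\tau_k}^{a_{k+1}}\frac{w(s)}s\,ds\Big),$$

*and $\nabla G_w(r^w(p))$ is a positive multiple of $\big(r_i^{1-w}(p)/a_i\big)_i$.*

Proof. Let $\tilde p$ have coordinates $-1/\tau_k$ with respect to the nodes $-1/a_i$. Under the substitution $\tilde s=-1/s$,

$$\frac{d\tilde s}{\tilde s+1/a_i}=\frac{ds}{s-a_i}-\frac{ds}{s}.$$

Therefore

$$(2.9)\qquad r_i^{\tilde w}(\tilde p)=\gamma_i\,r_i^w(p)/\gamma(p).$$

This proves the first assertion. By Lemma 2.1 the gradient has components $\gamma_i\,r_i^{1-\tilde w}(\tilde p)$. Apply (2.9) to $1-w$, and note that the constants $\gamma_i$ for $w$ and for $1-w$ have product $a_1/a_i$. ∎

### A substitute for the adjoint

Suppose that $L\ne0$ and $N-LI\neq0$ are normed by $y$ and $x$ respectively. The convex function (1.1) has derivative $\epsilon y-Ix$ at $L$. So $L$ is optimal at level $\epsilon$ if and only if

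$$(2.10)\qquad \epsilon=\|Ix\|\quad\text{and}\quad LIx=\|L\|\,\|Ix\|.$$

This is the saddle point condition of [9, Lemma 2.1].

Consider the following property of a linear operator $S:Y\to X$. In Hilbert space it holds for $S=I^*$.

(2.11) For $x\ne0$, the functional $j(x)S$ is zero if $Ix=0$, and is a positive multiple of $j(Ix)$ if $Ix\ne0$.

**Lemma 2.3.** *Assume (2.1).*

*a) If $R$ is universal and nontrivial, then $1-IR$ is invertible and $S=R(1-IR)^{-1}$ satisfies (2.11).*

*b) If $S$ satisfies (2.11), then $\lambda+IS$ is invertible for $\lambda\ge0$. The operators $R_\lambda=S(\lambda+IS)^{-1}$ and $R_\infty=0$ satisfy ii) of Theorem 2.1.*

Proof. a) Suppose that $L_0IR=L_0\neq0$. Since $IR\ne1$, there is an $L_1$ with $\psi=L_1(1-IR)I\ne0$. Let $x$ norm $\psi$, so that $Ix\ne0$. For $N_s=(L_0+sL_1)I$ we have

$$N_sR=L_0+sL_1IR,\qquad N_s-N_sRI=s\psi .$$

For small $s\ne0$, (2.10) gives $(\operatorname{sgn}s)\,N_sRIx=\|N_sR\|\,\|Ix\|$. Letting $s\to0$ from both sides gives a contradiction. Thus $1-IR$ is invertible.

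Given $x\ne0$, take $N=j(x)(1+SI)$. Then $NR=j(x)S$ and $N-NRI=j(x)$. Hence

$$(2.12)\qquad j(x)SIx=\|j(x)S\|\,\|Ix\| .$$

It remains to show that $j(x)S=0$ if and only if $Ix=0$. We may assume $|x|=1$.

Suppose $j(x)S=0$. Choose $\varphi$ with $\varphi S\neq0$, and let $x_s$ norm $j(x)+s\varphi$. By (2.12),

$$(\operatorname{sgn}s)\,\varphi SIx_s=\|\varphi S\|\,\|Ix_s\| .$$

Since $Ix_s\to Ix$ as $s\to0$ from either side, $Ix=0$.

Conversely, suppose $Ix=0$. Then (2.12) at $x+sv$ gives $s\,j(x+sv)SIv\ge0$ for small $s$ of both signs. Hence $j(x)SIv=0$ for all $v\in X$.

b) We have $j(x)SIx>0$ whenever $Ix\neq0$, so $S$ is one-to-one. Suppose $ISy=-\lambda y$ with $y\ne0$ and $\lambda\ge0$, and put $x=Sy$. Then $j(x)SIx=-\lambda|x|\le0$, so $Ix=0$. But then $|x|=j(x)Sy=0$, which is impossible.

Now fix $N$ and write $L_\lambda=NR_\lambda$. The definition of $R_\lambda$ gives

$$\lambda L_\lambda=(N-L_\lambda I)S,\qquad 0\le\lambda<\infty .$$

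Taking $\lambda=0$, we see that $N-L_0I$ is either zero or normed by some $x\in\ker I$. In the second case $|N-LI|\ge Nx=|N-L_0I|$ for all $L$. So $L_0$ is optimal at level $0$. If $NS=0$, then every $L_\lambda$ is zero and minimizes both terms of (1.1), so it is optimal at all levels.

Let $NS\ne0$ and $0<\lambda<\infty$. Then $L_\lambda$ and $N-L_\lambda I$ are nonzero. If $x_\lambda$ norms the latter, (2.11) shows that $L_\lambda$ is a positive multiple of $j(Ix_\lambda)$. By (2.10), $L_\lambda$ is optimal at level $\epsilon(\lambda)=\|Ix_\lambda\|$.

The function $\epsilon(\lambda)$ is continuous and bounded. Let $\epsilon_0$ and $\epsilon_1$ be limit points of it as $\lambda\to0$ and $\lambda\to\infty$. The estimator $L_0$ is optimal at levels $0$ and $\epsilon_0$, hence at all levels between. The estimator $0$ is optimal at level $\epsilon_1$, hence at all higher levels. Any remaining level lies strictly between $\epsilon_0$ and $\epsilon_1$, and so is a value of $\epsilon(\lambda)$. ∎

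### Separation of variables

The next lemma is the main step.

**Lemma 2.4.** *Let $f,g$ be smooth, strictly convex norms on a space $V$ with $3\le\dim V<\infty$. Let $T$ be a linear operator on $V$ such that*

$$(2.13)\qquad df(x)\,T=\rho(x)\,dg(x),\qquad \rho(x)>0,\quad x\ne0 .$$

*Then $T$ is diagonalizable, with eigenvalues $1/a_i$, where $0<a_1<\dots<a_m$. If $X_i$ are the eigenspaces, there are an admissible $w$ and a $\kappa>0$ such that, for all $x_i\in X_i$,*

$$f\Big(\sum x_i\Big)=F_w\big(f(x_1),\dots,f(x_m)\big),\qquad g\Big(\sum x_i\Big)=\kappa\,G_w\big(f(x_1),\dots,f(x_m)\big).$$

For diagonal $T$ in three variables, (2.13) is the Bäcklund transformation of Zakharevich [12], who studied its local solutions. Step 2 below adapts to norms of class $C^1$ a principle from the theory of Veronese webs [11], [12]: one extra integrable form yields a whole family of them. The maximum problem in Step 4 is the usual route to Lozanovskii's factorization, cf. [6], [7].

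Proof. Unit vectors are taken with respect to $f$, and we write $\xi=df(x)$.

*Step 1. The operator $T$ is diagonalizable.* Since $\xi Tx=\rho g>0$, the real eigenvalues of $T$ are positive. If $T$ is not diagonalizable over $\mathbb R$, it has an invariant plane on which its transpose has at most one eigendirection. Restrict (2.13) to this plane.

At a critical point of $g/f$, the functional $df$ is an eigenvector of the transpose. By strict convexity, the maximum and the minimum of $g/f$ are therefore taken on the same line through the origin. So $g/f$ is constant on the plane, and every $df(x)$ is an eigenvector. This is a contradiction.

*Step 2. A family of potentials.* For an operator $B$ with $\xi Bx>0$ on $V\setminus\{0\}$, put

$$\omega_B=\frac{\xi B\,dx}{\xi Bx},\qquad \hat Bv=Bv-\frac{\xi Bv}{\xi Bx}\,Bx .$$

Thus $\hat Bv$ is the unique point of $B(v+\mathbb Rx)$ which lies in $\ker\xi$.

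Since $f$ is convex, its second derivative is a measure $D\nu$, where $\nu$ is a positive Radon measure and $D=D_x$ is a symmetric bilinear form. For constant vectors $u,v$ we have, as distributions on $V\setminus\{0\}$,

$$\partial_u\big(\omega_B(v)\big)=\frac{D(u,\hat Bv)}{\xi Bx}\,\nu-\omega_B(u)\,\omega_B(v).$$

For $f$ of class $C^2$ this is the quotient rule. In general it follows by mollifying $f$, because the first derivatives converge locally uniformly and the second derivatives converge weakly as measures. Hence $\omega_B$ is closed if and only if $\hat B$ is symmetric with respect to $D$, $\nu$-almost everywhere.

By (2.13), $\omega_T=d\log g$. So $\hat T$ is symmetric with respect to $D$, and so is every polynomial in $\hat T$. For small real $t$ let $B=T(1-tT)^{-1}$, which acts on $X_i$ as $1/(a_i-t)$. By compactness, $\xi Bx>0$ and $1-t\hat T$ is invertible at every $x\ne0$.

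If $h=\hat Bv$, then $h\in\ker\xi$ and $h\in T(v+th+\mathbb Rx)$. This says that $h=\hat T(v+th)$. Thus $\hat B=\hat T(1-t\hat T)^{-1}$, which at each point is a polynomial in $\hat T$. The continuous form $\omega_B$ is therefore closed.

Since $\dim V\ge3$, the set $V\setminus\{0\}$ is simply connected. We obtain $C^1$ functions $\Phi_t$ with

$$(2.14)\qquad d\Phi_t=\omega_{T(1-tT)^{-1}},\qquad \Phi_0=\log g .$$

The function $\Phi_t(x)-\Phi_t(-x)$ is constant and odd, so $\Phi_t$ is even. Along $X_i$ we have $d\Phi_t=d\log f$. Consequently $\Phi_t$ is constant on the unit sphere of each $X_i$. This settles the case $m=1$, and we now assume $m\ge2$.

*Step 3. Orthogonality.* We claim that for unit vectors $e\in X_i$ and $e'\in X_l$ with $i\ne l$,

$$(2.15)\qquad df(e')\,e=0 .$$

Let $\Gamma$ be the unit circle in the plane of vectors $x=\alpha e+\beta e'$, and put $\xi_1=\xi e$, $\xi_2=\xi e'$. On $\Gamma$,

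$$\alpha\xi_1+\beta\xi_2=1,\qquad d\alpha=-\xi_2\,d\vartheta,\qquad d\beta=\xi_1\,d\vartheta,$$

where $d\vartheta=\alpha\,d\beta-\beta\,d\alpha$ is a positive measure. Substituting in (2.14), we get

$$d\Phi_t=(a_i-a_l)\frac{\xi_1\xi_2\,d\vartheta}{\tau-t},\qquad \tau=a_i+(a_l-a_i)\alpha\xi_1=a_ia_l\,\xi Tx>0 .$$

The integral over $\Gamma$ is zero for all small $t$. Expanding in $t$ gives $\int_\Gamma\tau^{-n}\xi_1\xi_2\,d\vartheta=0$ for $n\ge1$. By the Weierstrass theorem, the image of the signed measure $\xi_1\xi_2\,d\vartheta$ under $\tau$ is zero. In particular, this measure gives mass zero to the set where $\alpha\xi_1<0$. On that set $\beta\xi_2>1$. By central symmetry,

$$\int_{\{\alpha\xi_1<0,\ \beta>0\}}\xi_1\xi_2\,d\vartheta=0,$$

and $\xi_2>0$ on the domain of integration.

For $\beta>0$ we have $\xi_1=h'(\alpha/\beta)$, where $h(s)=f(se+e')$. The function $h'$ is continuous and increasing. If $h'(0)\ne0$, the set where $sh'(s)<0$ is a nonempty interval, and on it $h'$ has the sign of $h'(0)$. The last integral could not then vanish. Hence $h'(0)=0$, which is (2.15).

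*Step 4. The norm on an orthant.* Fix unit vectors $e_i\in X_i$, identify their span with $\mathbb R^m$, and now write $\xi_i=\xi e_i$. By (2.15), $df(e_i)$ is the $i$-th coordinate functional on $\mathbb R^m$.

For $p$ in the interior of $\Delta$, let $r(p)$ maximize $\sum p_i\log r_i$ over positive vectors with $f(r)\le1$. The maximizer is unique, and it satisfies $f(r)=1$ and $r_i\xi_i=p_i$. Since $\xi_i\le1$, we have $p_i\le r_i\le1$. By strict convexity it follows that $r(p)\to e_i$ as $p\to\delta_i$.

For $r=r(p)$ and $r'=r(p')$, monotonicity of the gradient of $f$ gives $\sum(r_i-r_i')(p_i/r_i-p_i'/r_i')\ge0$. Equivalently,

$$\sum_i\frac{p_i'\,(r_i-r_i')^2}{r_ir_i'}\le\sum_i\frac{(r_i-r_i')(p_i-p_i')}{r_i}.$$

So $u_i=\log r_i(p)$ is a locally Lipschitz function of $(\tau_1,\dots,\tau_{m-1})$ on the open box.

Because $f(r(p))=1$, we have $\sum p_i\,du_i=0$ almost everywhere. By (2.2) there is then a partial fraction expansion

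$$(2.16)\qquad \frac1{M_p(z)}\sum_i\frac{p_i\,du_i}{a_i-z}=\sum_{k=1}^{m-1}\frac{\theta_k}{\tau_k-z},$$

where the $\theta_k$ are one-forms with locally bounded coefficients. At $z=a_i$ the left side equals $du_i$. At small real $z=t$ it is the differential of $\Phi_t(r(p))$.

Expanding in $t$, we find that $\sum_k\tau_k^{-n}\theta_k$ is closed, as a distribution, for every $n\ge1$. By the Weierstrass theorem, $\sum_kh(\tau_k)\theta_k$ is closed for every continuous $h$ on $[a_1,a_m]$.

Take $h$ supported in $(a_k,a_{k+1})$, and equal first to $1$ and then to $s$ on an arbitrary compact subinterval. This gives $d\theta_k=0$ and $d\tau_k\wedge\theta_k=0$. Hence $\theta_k=w(\tau_k)\,d\tau_k$ for a measurable function $w$ which is locally bounded between the nodes.

Now put $z=a_i$ in (2.16), and use $\partial\log p_i/\partial\tau_k=1/(\tau_k-a_i)$. We obtain

$$(2.17)\qquad \frac{\partial\log r_i}{\partial\tau_k}=\frac{w(\tau_k)}{\tau_k-a_i},\qquad \frac{\partial\log \xi_i}{\partial\tau_k}=\frac{1-w(\tau_k)}{\tau_k-a_i}.$$

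Using monotonicity of the gradient again, we have almost everywhere

$$0\le\sum_i\frac{\partial r_i}{\partial\tau_k}\frac{\partial \xi_i}{\partial\tau_k}=w(\tau_k)\big(1-w(\tau_k)\big)\sum_i\frac{p_i}{(\tau_k-a_i)^2}.$$

Thus $0\le w\le1$. The functions $r_i$ and $r_i^w$ have the same logarithmic derivatives, and both tend to $1$ at $\delta_i$. Therefore $r(p)=r^w(p)$ and $\xi_i=r_i^{1-w}(p)$.

*Step 5. Conclusion.* If $w$ or $1-w$ vanished almost everywhere on an interval, then by (2.17) either $r$ or $(\xi_i)$ would stay fixed while some $\tau_k$ varied. This is impossible, since each of these vectors determines the other, and together they determine $p$.

As $p\to\delta_{i\pm1}$ we have $r(p)\to e_{i\pm1}$. Hence $r_i^w(p)\to0$, and by (2.15) also $r_i^{1-w}(p)\to0$. In view of (2.3), these limits are exactly the conditions (2.4). So $w$ is admissible, and $f=F_w$ on the nonnegative orthant by Lemma 2.1.

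Integrating (2.16) at $z=t$ gives

$$(2.18)\qquad \Phi_t(r(p))=\Phi_t(e_1)-\sum_k\int_{\tau_k}^{a_{k+1}}\frac{w(s)\,ds}{s-t}.$$

For $t=0$, Lemma 2.2 now shows that $g=g(e_1)G_w$ on the orthant. Letting $p\to\delta_m$ in (2.18), we get

$$\int_{a_1}^{a_m}\frac{w(s)\,ds}{s-t}=\Phi_t(e_1)-\Phi_t(e_m).$$

By Step 2, neither the right side nor $\kappa=g(e_1)$ depends on the choice of the $e_i$. The left side, known for all small $t$, determines $w$. Thus the same $w$ and $\kappa$ serve for every choice. Every vector of $V$ lies in the nonnegative orthant of some choice, and the lemma is proved. ∎

Proof of Theorem 2.1. Assume i), and take $S$ from Lemma 2.3. Since $IS$ is invertible, $X=\ker I\oplus V$ with $V=SY$. On $V$, the norms $f(x)=|x|$ and $g(x)=\|Ix\|$ satisfy (2.13) with $T=SI$. Lemma 2.4 gives (2.6).

For $x_0\in\ker I$ and $x\in V\setminus\{0\}$, both $j(x_0+x)S$ and $j(x)S$ are positive multiples of $j(Ix)$. So the derivative of $x\mapsto|x_0+x|$ on $V$ is a multiple of $df(x)$. This function is therefore constant on the spheres of $V$, which proves iii).

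Assume iii). Put $V=\bigoplus X_i$, and define $S$ by $SI(x_0+\sum x_i)=\sum x_i/a_i$. Lemmas 2.1 and 2.2 and the chain rule give (2.13) on $V$. A component $x_i=0$ causes no difficulty, since the corresponding partial derivatives of $F_w$ and $G_w$ vanish.

For $x_0\in\ker I$ and $x\in V$ we have $|x_0+x|=h(|x|)$, where $h(s)=|x_0+se|$ for any unit vector $e\in V$. This $h$ is even and convex, and by strict convexity it is constant on no interval. Hence $h'(s)>0$ for $s>0$, and $h'(0)=0$ if $x_0\neq0$. Property (2.11) follows, and Lemma 2.3 b) gives ii) with the operators (2.7).

Assume ii), and suppose that every $R_\lambda$ is trivial. By continuity, either all of them vanish or all satisfy $IR_\lambda=1$. But for $N=LI\neq0$, the only optimal estimator is $L$ at level $0$, and is $0$ at large levels. This contradiction proves i).

Finally, if $S$ and $S'$ both satisfy (2.11), then $\varphi S'$ is a positive multiple of $\varphi S$ for every $\varphi\in X^*$. Hence $S'=cS$ with $c>0$. By Lemma 2.3 a), every nontrivial universal operator has the form $S'(1+IS')^{-1}=R_{1/c}$. ∎

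### Compact information

**Theorem 2.2.** *Let $X$ and $Y$ be infinite dimensional, reflexive, smooth and strictly convex. Let $I$ be compact and one-to-one, with dense range. A nonzero universal operator exists if and only if there are*

*i) nonzero finite dimensional subspaces $X_1,X_2,\dots$ whose sum is direct and dense in $X$, and*

*ii) nodes $0<a_1<a_2<\cdots$ tending to infinity, a function $w$ which is admissible on each $[a_1,a_m]$, and a constant $\kappa>0$,*

*such that (2.6) holds for all finite sums. In that case the operators (2.7) extend to universal operators.*

Proof. Let $R\ne0$ be universal. The proof of Lemma 2.3 a) still applies. Indeed, $IR\ne1$ and the Fredholm alternative holds because $IR$ is compact, and $Ix_s\to Ix$ because $I$ is compact. So we have (2.11), and $T=SI$ is a compact operator satisfying (2.13).

If $x$ norms $\varphi\in X^*$, then $Ix/\|Ix\|$ norms $\varphi S$. Hence $f_*(\varphi)=|\varphi|$ and $g_*(\varphi)=\|\varphi S\|$ are smooth, strictly convex norms with

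$$(2.19)\qquad df_*(\varphi)=x,\qquad dg_*(\varphi)=Tx/\|Ix\| .$$

Thus $f_*,g_*,T^*$ also satisfy (2.13). Step 1, applied to the finite dimensional root spaces, shows that the nonzero eigenvalues of $T$ and $T^*$ are positive and semisimple.

Let $Z$ be the intersection of the kernels of the corresponding Riesz projections of $T$. It is closed and invariant. If $Z\ne0$, the ratio $\|Ix\|/|x|$ attains its maximum on $Z\setminus\{0\}$. At a maximum point, the restriction of $j(x)$ to $Z$ is an eigenvector of $(T|_Z)^*$ with positive eigenvalue. The compact operator $T|_Z$ then has this eigenvalue too, contrary to the definition of $Z$.

So $Z=0$. There are therefore infinitely many eigenvalues $1/a_i$, and by reflexivity the eigenvectors of $T^*$ span a dense subspace of $X^*$.

Let $P_m$ be the sum of the first $m$ Riesz projections. Apply Lemma 2.4 to finite sums of eigenspaces of $T^*$. Since absolute norms are monotone, $P_m^*$ has norm one. Hence $P_mx\to x$ weakly for each $x$, and the eigenspaces $X_i$ of $T$ have dense sum. Lemma 2.4 on $V_m=X_1\oplus\dots\oplus X_m$, $m\ge3$, gives (2.6). By Remark 2.1, the functions $w$ obtained for different $m$ are consistent.

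Conversely, assume (2.6), and define $S$ on $\bigcup IV_m$ by $SIx_i=x_i/a_i$. As before, (2.13) and (2.19) hold for each $V_m$. The norm of $S:IV_m\to V_m$ is the maximum of $g_*/f_*$. By (2.19), at a maximum point the vector $x$ lies in some $X_i$, and the maximum equals

$$\frac{|Tx|}{\|Ix\|}=\frac1{\kappa a_i\gamma_i}\le\frac1{\kappa a_1}.$$

So $S$ extends to a bounded operator on $Y$ with dense range.

For nonzero $x\in\bigcup V_m$ we have $j(x)S=\rho\,j(Ix)$ with $0<\rho\le\|S\|$. By weak continuity of $j$, such a relation holds for every $x\neq0$, with $\rho\ge0$. Since $S$ has dense range, $\rho>0$. This is (2.11). For $0<\lambda<\infty$, the proof of Lemma 2.3 b) and the Fredholm alternative show that $S(\lambda+IS)^{-1}$ exists and is universal. ∎

### Linear smoothing

In Hilbert space the operators (1.2) also solve a penalized fitting problem. Return to (2.1), and let $I$ be invertible. Call a linear $R$ a *smoothing operator* if, for every $y$, the vector $Ry$ minimizes

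$$\|y-Ix\|+\alpha|x|$$

for some $\alpha\ge0$. This expression is (1.1) for the information $I^*:Y^*\to X^*$. So $R$ is a smoothing operator exactly when $R^*$ is universal for $I^*$. When $\dim Y\ge3$, Theorem 2.1 applied to $I^*$ thus classifies the norms for which Tikhonov regularization is linear in this sense. Asking for both properties leaves much less freedom.

**Theorem 2.3.** *Assume (2.1), with $I$ invertible and $\dim Y\ge3$. Suppose that $\|Ix\|/|x|$ has at least three critical values. There exist both a nontrivial universal operator and a nontrivial smoothing operator if and only if*

$$(2.20)\qquad |x|^q=\sum_i|x_i|^q,\qquad \|Ix\|^q=\sum_i\sigma_i^q|x_i|^q$$

*for some decomposition $X=\bigoplus X_i$, some $1<q<\infty$ and some $\sigma_i>0$.*

Proof. Given (2.20), merge summands so that the $\sigma_i$ decrease strictly. Then iii) of Theorem 2.1 holds with $w\equiv1/q$ and $a_i=\sigma_i^{-q}$. The dual norms have the same form, with the conjugate exponent. So both operators exist.

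Conversely, let $X_i,a_i,w$ be given by Theorem 2.1. By Lemma 2.2, the critical points of $\|Ix\|/|x|$ are the nonzero vectors of the spaces $X_i$, with values $\kappa\gamma_i$. Hence $m\ge3$.

The critical points of the dual ratio $|LI|/\|L\|$ are the multiples of $j(Ix)$ for these same $x$, and the values are the same. So Theorem 2.1, applied to $I^*$, yields the decomposition of $Y^*$ dual to $\bigoplus IX_i$, in the same order. Let its nodes be $0<c_1<\dots<c_m$ and its function $v$. Computing the norms of $X^*$ and $Y^*$ in both ways, we find

$$F_{1-w}\ (\text{nodes }a_i)=F_{\tilde v}\ (\text{nodes }-1/c_i),\qquad F_{1-\tilde w}\ (\text{nodes }-1/a_i)=F_v\ (\text{nodes }c_i).$$

Restrict these identities to three consecutive coordinates. In at least one of them the two triples of nodes are not related by an affine map. Otherwise the Möbius map taking the three $a_i$ to the $c_i$ would interchange $0$ and $\infty$. Then $a_ic_i$ would be constant, although both factors are positive and increasing.

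It therefore suffices to prove the following claim. If $F_w=F_{w'}$ on $\mathbb R^3$, with nodes $a_i$ and $a_i'$ not affinely related, then $w$ is constant almost everywhere.

By Remark 2.1, $r^w=r^{w'}$. At almost every $p$, consider the linear map taking $d\log p$ to $d\log r^w(p)$. It acts on the plane $\{u:\sum p_iu_i=0\}$. By (2.17), its eigenvectors are $(1/(\tau_k-a_i))_i$, with eigenvalues $w(\tau_k)$, $k=1,2$. The same description holds with primes.

If $w(\tau_1)\ne w(\tau_2)$, the eigendirections are unique. Then $(\tau_1-a_i)_i$ is proportional to some $(\tau_k'-a_i')_i$, which has been excluded. So $w(\tau_1)=w(\tau_2)$ for almost all $(\tau_1,\tau_2)$, and the claim follows.

Thus the original $w$ is constant on each $[a_{i-1},a_{i+1}]$. These intervals overlap, so $w\equiv1/q$, and (2.6) becomes (2.20). ∎

### Examples

**Example 2.1.** In (2.20), the nontrivial universal operators multiply $x_i$ by $1/(1+\lambda\sigma_i^{-q})$. The nontrivial smoothing operators multiply it by $1/(1+\lambda\sigma_i^{-q^*})$, where $q^*$ is the conjugate exponent. Under the hypotheses of Theorem 2.3, a single nontrivial operator therefore serves both purposes exactly when (2.20) holds with $q=2$.

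**Example 2.2.** Let $w$ be affine, with values $w_i=w(a_i)$ in $(0,1)$. From (2.2) we have $\sum\tau_k=\sum a_l-\sum p_la_l$, and (2.3) becomes

$$r_i^w(p)=p_i^{\,w_i}\exp\Big(w_i-\sum_lp_lw_l\Big).$$

Give $X=\mathbb R^m$ the norm $F_w$ and $Y=\mathbb R^m$ the norm $G_w$, and let $I$ be the identity. For every $N$ and $\epsilon$, an optimal estimate is obtained by applying $N$ to the vector $\big(y_i/(1+\lambda a_i)\big)_i$ for a suitable $\lambda\in[0,\infty]$. If $w$ is not constant, $F_w$ is not an $\ell^q$ norm, by Remark 2.1.

**Example 2.3.** Let $a_i\to\infty$, and let $w$ be any measurable function with $\eta\le w\le1-\eta$, where $\eta>0$. Write $w=(1-\eta)w_0+\eta/2$. Then $w_0$ is admissible, and

$$r_i^w(p)=r_i^{w_0}(p)^{1-\eta}\,(\sqrt{p_i})^{\eta}.$$

The same formula holds for $1-w$ and $1-w_0$. Together with Hölder's inequality, these formulas show that $F_w$ is the Calderón product $F_{w_0}^{1-\eta}(\ell^2)^\eta$, a complex interpolation space. Such a space is uniformly convex and uniformly smooth, with moduli controlled by $\eta$ alone [4]. The same is true of $F_{\tilde w}$.

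Complete the finitely supported sequences in the norms $F_w$ and $G_w$. The identity map is compact, since its norm on the coordinates $i\ge m$ is the largest critical value $\gamma_m$, which tends to zero. So every such $w$ occurs in Theorem 2.2.

**Example 2.4.** The hypothesis $\dim Y\ge3$ in Theorem 2.1 cannot be dropped. Let $f$ be any $C^\infty$ norm on $\mathbb R^2$ whose unit circle $\Gamma$ has positive curvature. For $T$ near the identity, the form $\omega_T$ of Step 2 equals $d\varrho/\varrho+k_T(\phi)\,d\phi$ in polar coordinates, with $k_T$ of period $\pi$. If $\int_\Gamma\omega_T=0$, then $\omega_T=d\log g$ for an even homogeneous function $g$. This $g$ can be taken $C^2$-close to $f$ on $\Gamma$, so it is a smooth, strictly convex norm.

Let $C$ be the rotation through a right angle. The derivative of $T\mapsto\int_\Gamma\omega_T$ at the identity, in the direction $C$, is $\int_\Gamma\xi C\,dx$. The integrand has a fixed sign, so the derivative is not zero. The zero set is therefore a hypersurface through the identity, and it contains nonscalar operators $T$ arbitrarily near the identity.

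Take such a $T$, with $X=(\mathbb R^2,f)$, $Y=(\mathbb R^2,g)$, $I=1$ and $S=T$. Lemma 2.3 gives ii). But iii) would force either $T$ to be scalar or $f$ to be invariant under a reflection, and $f$ may be chosen without such a symmetry.

**Remark 2.2.** Our proofs use smoothness and strict convexity, and in infinite dimensions they use compactness. They do not cover data errors measured in $\ell^\infty$, nor noncompact information such as the prediction problem in [9].
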